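\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{{\cal U}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cC}{{\cal C}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}
\def\IND{\mathbbm{1}}

\begin{document}
\title{\bf The Exact Error of Empirical Risk Minimization in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive $o(1)$, the minimal empirical risk in a bounded convex class of linear functionals, with no restriction on the dimension $n$ in terms of the sample size $N$. The answer is a variational formula involving the multiplier processes of the design. It holds under a weak Poincar\'e inequality, and it remains valid when gaussian universality is false.

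As an application, we find the exact estimation error of least squares in a convex class, and the exact threshold for stable noise-free recovery, for independent coordinates with $p\geq2$ moments and $n=O(N^{p/2})$, for bounded ones and $\log n=o(N)$, and for every log-concave design with $\log n=o(N^{1/3})$. The underlying gaussian formula fails beyond the first two ranges.
\end{abstract}

\section{Introduction}

This article asks for the true value of the error of Empirical Risk Minimization (ERM) in a convex class, when the data is not gaussian and the dimension is far larger than the sample size.

Let $X$ be a centred, isotropic random vector in $\R^n$, let $Y$ be a target, and let $T\subset\R^n$ be closed and convex. Given independent copies $(X_i,Y_i)_{i=1}^N$, ERM returns a minimizer $\hat t\in T$ of $\sum_i(Y_i-\inr{X_i,t})^2$. It serves as an estimate of $t^*$, the minimizer in $T$ of $\E(Y-\inr{X,t})^2$.

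We write $\|\cdot\|$ for the Euclidean norm and $B_2^n$ for its unit ball. Set $T_r=(T-t^*)\cap rB_2^n$ and $\xi_i=Y_i-\inr{X_i,t^*}$, let $(\eps_i)$ be independent random signs, and put
\begin{align*}
\beta_N^*(\gamma)&=\inf\Big\{r>0:\E\sup_{t\in T_r}\Big|\sum_i\eps_i\inr{X_i,t}\Big|\leq\gamma Nr\Big\},\\
\alpha_N^*(\gamma,\delta)&=\inf\Big\{r>0:Pr\Big(\sup_{t\in T_r}\Big|\sum_i\eps_i\xi_i\inr{X_i,t}\Big|\leq\gamma Nr^2\Big)\geq1-\delta\Big\}.
\end{align*}
For such classes, Mendelson's small-ball method gives the following.

\begin{Theorem}\label{thm:Men}\cite{Men}
Assume that $Pr(|\inr{X,t}|\geq2\tau\|t\|)\geq Q>0$ for every $t$. There are $\gamma_1,\gamma_2,c>0$, depending only on $\tau$ and $Q$, such that with probability at least $1-\delta-2e^{-cN}$,
$$\|\hat t-t^*\|\leq2\max\{\alpha_N^*(\gamma_1,\delta/4),\beta_N^*(\gamma_2)\}.$$
\end{Theorem}

\subsection{What Theorem \ref{thm:Men} leaves open}

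Theorem \ref{thm:Men} allows heavy tails and does not mention the dimension. However, it is only an upper bound, and whether multiplier processes give the right answer outside the subgaussian setting is left open in Section 3.2 of \cite{Men}. Also, the constants $\gamma_i$ are small, so the bound may be infinite even when $N$ is many times the sample size that is really needed. Later heavy-tailed results \cite{LuM,BM} improve the confidence or the complexity term by changing the procedure, and they too hold up to unspecified constants.

Exact answers are known for gaussian designs. Let $Y=\inr{X,t^*}+W$, where $W$ is centred, independent of $X$ and of variance $\sigma^2>0$. For a standard gaussian vector $G$, set
\begin{equation}\label{eq:psi}
w(r)=\E\sup_{t\in T_r}\inr{G,t},\qquad \psi(r)=\sqrt{\sigma^2+r^2}-\frac{w(r)}{\sqrt N}.
\end{equation}
When $X$ is gaussian, the error of ERM is essentially the minimizer of $\psi$. This rests on Gordon's comparison theorem \cite{Gor} and on its converse for convex problems \cite{Sto,TOH}; see also \cite{ALMT,Cha,Han}.

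Such formulas have been transferred to other designs \cite{BLMo,OT,MS,HS,KS}, and non-gaussian corrections are studied in \cite{EK,WHLFM,YLTL,ZLTL}. To our knowledge, that theory is designed for $n$ of the order of $N$. For example, the universality law of Oymak and Tropp \cite{OT} locates the critical sample size of a convex cone up to an error of $o(n)$. In the persistence problem that motivates \cite{Men}, $n$ is a large power of $N$ or is exponential in $N$, and such an error exceeds $N$ itself.

Our main result, Theorem \ref{thm:main}, is an exact formula in which the dimension plays no part. Before describing it, let us state one consequence. Throughout, $N\to\infty$, and $n,X,Y,T$ may depend on $N$ in an arbitrary way. The laws of $W$ and of $\zeta$, a mean-zero, variance $1$ random variable, are fixed.

\begin{Assumption}\label{ass:cases}
One of the following holds.
\begin{description}
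\item{(a)} The coordinates of $X$ are independent copies of $\zeta$, $\E|\zeta|^p<\infty$ for some $p\geq2$, and $n=O(N^{p/2})$.
\item{(b)} The coordinates of $X$ are independent copies of a bounded $\zeta$, and $\log n=o(N)$.
\item{(c)} $X$ is centred, isotropic and log-concave, and $\log n=o(N^{1/3})$.
\end{description}
\end{Assumption}

\begin{Theorem}\label{thm:error}
Let Assumption \ref{ass:cases} hold and let $Y=\inr{X,t^*}+W$ be as above, where $W$ has a continuous, strictly increasing distribution function. Let $T$ be a closed, convex set containing $t^*$. Assume that $\psi$ attains its minimum at $r_N$, with $\limsup r_N<\infty$ and $\liminf\psi(r_N)>0$. Then for every $\eps>0$, with probability tending to $1$, empirical minimizers exist and each of them satisfies
$$\big|\,\|\hat t-t^*\|-r_N\big|\leq\eps.$$
\end{Theorem}

The conditions on $\psi$ say that the predicted error is bounded and that the class does not interpolate the data. If $T-t^*$ is a cone and $w=w(1)<\sqrt N$, then $r_N^2=\sigma^2w^2/(N-w^2)$.

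\section{Towards a dimension-free framework}

\subsection{Bypassing gaussian approximation}\label{sec:bypass}

A formula that holds in every dimension cannot be a gaussian one. Let $X$ have independent random signs as coordinates, let $Y$ be an independent sign, and take $T=\frac12B_1^n$, where $B_1^n$ is the unit ball of $\ell_1^n$ and $n=\lceil e^{\kappa N}\rceil$ for some $0<\kappa<\log2$. Then $\min\psi\to1-\sqrt{2\kappa}/2$, and this is the gaussian prediction for the smallest root mean square residual.

On the other hand, let $I$ be the Cram\'er transform of a random sign and let $I(v)=\kappa$. Taking the inner product of the residuals with $(Y_i)_{i=1}^N$ and using the union bound, the true value is at least $1-v/2-o(1)$ with high probability. Since $I(v)>v^2/2$, the prediction is wrong for every such $\kappa$.

We will therefore keep the law of $X$ in the formula. What will be removed is the dependence between the design and the residuals.

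\subsection{One parameter for two regimes}

Let $\ell$ be a convex loss, with conjugate $\ell^*(u)=\sup_y(uy-\ell(y))$, and let $R$ be a convex penalty. We are interested in
\begin{align*}
V_N&=\min_{t\in T}\Big\{\frac1N\sum_{i=1}^N\ell(Y_i-\inr{X_i,t})+R(t)\Big\}\\
&=\sup_{u\in\R^N}\min_{t\in T}\Big\{\frac1N\sum_{i=1}^N\big(u_i(Y_i-\inr{X_i,t})-\ell^*(u_i)\big)+R(t)\Big\}.
\end{align*}
The second line resembles a multiplier process, but its multipliers are selected after seeing the whole sample.

Put $\xi_t=Y-\inr{X,t}$, let $Q_t$ be the quantile function of $\xi_t$, and set $q_i(t)=N\int_{(i-1)/N}^{i/N}Q_t$.

\begin{Definition}
For deterministic $u_1\leq\dots\leq u_N$, let
$$\Lambda_N(u)=\E\min_{t\in T}\Big\{\frac1N\sum_{i=1}^N\big(u_iq_i(t)-\ell^*(u_i)\big)-\frac1N\sum_{i=1}^Nu_i\inr{X_i,t}+R(t)\Big\},$$
and set $\Lambda_N^*=\sup_u\Lambda_N(u)$.
\end{Definition}

The first sum is deterministic. The second is an ordinary multiplier process, as in $\alpha_N^*$. The multipliers are matched with the quantiles of $\xi_t$, which contains both the noise and the estimation error. In this way a single process does the work of both $\alpha_N^*$ and $\beta_N^*$.

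\section{The main result}

Consider the cost of adding one sample to a strongly convex problem. It depends on the residual of the old minimizer at the new point, and on how far the class can bend towards that point. The second quantity is a convex function of $X$ whose gradient is of order $N^{-1/2}$ in any dimension. A mild variance bound therefore makes it almost constant, and the multiplier of the new point may be replaced by one that is independent of $X$.

Exchanging one sample at a time is Lindeberg's method. The way it is used here is in the spirit of the leave-one-out analysis of \cite{EK} and of the interpolation of \cite{FL}, in which constraints are traded for external fields.

\subsection{The assumptions}

\begin{Assumption}\label{ass:basic}
$X$ is centred and $\E\inr{X,t}^2\leq\|t\|^2$ for all $t$. The set $T$ is nonempty, closed and convex, and $R$ is convex and continuous on $T$. There is a constant $L$ for which $\|t\|\leq L$ and $\|\xi_t\|_{L_2}\leq L$ on $T$, and
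$$\omega(A)=\limsup_{N\to\infty}\ \sup_{t\in T}\E\xi_t^2\IND_{\{|\xi_t|>A\}}\longrightarrow0\quad\mbox{as }A\to\infty.$$
The loss is a fixed convex function with $\ell(0)=0$ and $0\leq\ell(y)\leq1+y^2$.
\end{Assumption}

We say that $X$ satisfies a {\it convex Poincar\'e inequality} with constant $K\geq1$ if ${\rm Var}f(X)\leq K\,\E\|\nabla f(X)\|^2$ for every convex, Lipschitz, $C^1$ function $f$. For independent coordinates in $[-b,b]$ one may take $K=4b^2$ \cite[Theorem 3.17]{BLM}. For isotropic log-concave vectors one may take $K=C\log(2n)$ \cite{Kla}.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:basic} hold, and let $X$ satisfy a convex Poincar\'e inequality with constant $K=o(N)$. Then
$$\E|V_N-\Lambda_N^*|\longrightarrow0.$$
\end{Theorem}

Nothing is assumed about $n$, the complexity of $T$, or the way in which $Y$ depends on $X$. Since the sequences are arbitrary, the convergence is uniform in $R$.

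For independent coordinates, heavy tails are allowed, and one half of the formula requires no concentration at all.

\begin{Theorem}\label{thm:iid}
Let Assumption \ref{ass:basic} hold and let the coordinates of $X$ be independent copies of $\zeta$.
\begin{description}
\item{1.} If $n\,\E\zeta^2\IND_{\{|\zeta|>\eps\sqrt N\}}=o(N)$ for every $\eps>0$, then $\E|V_N-\Lambda_N^*|\to0$.
\item{2.} If $Y=\inr{X,t_0}+W$ for $t_0\in T$ and $W$ independent of $X$, then $\E(\Lambda_N^*-V_N)_+\to0$, whatever $\zeta$ and $n$ may be.
\end{description}
\end{Theorem}

The formula determines the minimizer's statistics as well as the minimum. Suppose that $R$ is $\lambda$-strongly convex, that $\hat t$ attains $V_N$, and that $\phi$ is convex and $1$-Lipschitz. For $\gamma>0$,
$$\phi(\hat t)-\frac{\gamma}{2\lambda}\leq\frac{V_N(R+\gamma\phi)-V_N(R)}{\gamma}\leq\phi(\hat t).$$
Hence the estimation error $\|\hat t-t^*\|$ and the risk $\|\xi_{\hat t}\|_{L_2}$ are given, to any prescribed accuracy, by difference quotients of $\Lambda_N^*$.

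\subsection{Is Theorem \ref{thm:main} optimal?}

The condition $K=o(N)$ cannot be relaxed to $K=O(N)$. Let $n=N$, and let $X$ be $0$ or $\sqrt2G$, each with probability $1/2$. The inequality $0\leq\E f(\sqrt2G)-f(0)\leq\E\inr{\nabla f(\sqrt2G),\sqrt2G}$ and the gaussian Poincar\'e inequality show that $K=O(N)$.

Take $T=B_2^n$, $R=0$, $\ell(y)=y^2/2$, and let $Y$ be an independent sign. About half of the $X_i$ vanish, so $\E V_N\geq1/4$. For bounded $u$ and $\rho=\|u\|/\sqrt N$, one has $\E\|N^{-1}\sum u_iX_i\|=\rho+o(1)$, and thus $\Lambda_N(u)\leq(\sqrt2-1)\rho-\rho^2/2+o(1)$. By Lemma \ref{lem:trunc} below, $\limsup\Lambda_N^*<1/10$.

\section{Some Examples}

In this section $\ell(y)=y^2/2$. When multiplier processes are asymptotically gaussian, the formula reduces to a scalar one. Put
$$F(\rho)=\E\min_{t\in T}\Big\{\rho\|\xi_t\|_{L_2}-\frac{\rho^2}2-\frac{\rho}{\sqrt N}\inr{G,t}+R(t)\Big\}.$$

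\begin{Theorem}\label{thm:gauss}
Under Assumptions \ref{ass:cases} and \ref{ass:basic}, $\E|V_N-\sup_{\rho\geq0}F(\rho)|\to0$.
\end{Theorem}

Under Assumption \ref{ass:cases}, the variables $\inr{X,t}^2$ with $\|t\|=1$ are uniformly integrable. In (b) and (c) they are bounded in $L_2$, and in (a) one splits $\zeta$ into a centred bounded part and a part of small variance. So for bounded $T$, the tail condition in Assumption \ref{ass:basic} only asks that $Y^2$ be uniformly integrable. It also follows that $X$ satisfies the small-ball condition of Theorem \ref{thm:Men}, with constants independent of $N$.

\subsection{The version space}

Let $\Gamma$ be the matrix with rows $X_1,\dots,X_N$. If $T-t^*$ is contained in a cone $\cC$, then $t^*$ is recovered exactly from noise-free data as soon as
$$s_N(\cC)=\min\big\{\|\Gamma t\|/\sqrt N:\ t\in\cC,\ \|t\|=1\big\}$$
is positive. The size of $s_N(\cC)$ measures the stability of that recovery.

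\begin{Corollary}\label{cor:cone}
Let Assumption \ref{ass:cases} hold, let $\cC\neq\{0\}$ be a closed, convex cone, and set $w=\E\sup_{t\in\cC\cap B_2^n}\inr{G,t}$. Fix $0<\eps<1$.
\begin{description}
\item{1.} If $w\leq(1-\eps)\sqrt N$, there is a constant $c>0$ for which $Pr(s_N(\cC)\geq c)\to1$.
\item{2.} If $w\geq(1+\eps)\sqrt N$, then $s_N(\cC)\to0$ in probability.
\end{description}
\end{Corollary}

The descent cone of the $\ell_1$ norm at an $s$-sparse vector satisfies $w^2\leq2s\log(n/s)+O(s)$ \cite{CRPW}. So if $s/n\to0$, basis pursuit recovers that vector from $(2+\eps)s\log(n/s)$ measurements, for every design in Assumption \ref{ass:cases}. The small-ball condition alone does not yield Part 1, even if the constant $1$ is replaced by a smaller one \cite{FXZT,Zha}.

\subsection{The range of dimensions}

Section \ref{sec:bypass} shows that Theorem \ref{thm:gauss} fails in case (b) once $\log n$ is proportional to $N$. The exponent in (a) is sharp as well. The obstruction, as in \cite{LM}, is a spike in almost every row.

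Let $n=\lceil N^{q/2}\rceil$ with $q>p$. Choose $p<p'<q$, a variable $\zeta$ with $Pr(|\zeta|>x)\sim cx^{-p'}$, and $b=N^\beta$ with $1/2<\beta<q/2p'$. Let $Y$ be an independent sign, $R=0$ and $T=B_2^n\cap(N/b)B_1^n$. The gaussian width of $T$ is $o(\sqrt N)$, and so $\sup F\to1/2$.

With probability $1-o(1)$, a given row $X_i$ has an entry of modulus at least $b$. Let $j(i)$ be the first such position and put $h_i=Y_ie_{j(i)}/X_{i,j(i)}$, with $h_i=0$ if there is none. The $h_i$ are independent and centred, and $\|h_i\|\leq1/b$. Thus $t=\sum h_i$ belongs to $T$ with high probability. When $h_i\neq0$, its $i$-th residual is $-\inr{X_i,\sum_{k\neq i}h_k}$, whose second moment is at most $N/b^2$. Therefore $V_N\to0$ in probability.

\section{Proof of Theorem \ref{thm:main}}

We start with some notation. For a boundedly supported law $\nu$ with quantile function $Q_\nu$, put
$$C_\nu(t)=\int_0^1Q_\nu Q_t=\max\{\E U\xi_t:U\sim\nu\},$$
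where the maximum is over all couplings. It is convex in $t$ and concave in $\nu$. If $\nu$ is supported in $[-M,M]$, then $C_\nu$ is $M$-Lipschitz and $|C_\nu|\leq ML$. Also,
\begin{equation}\label{eq:Ccont}
|C_\nu(t)-C_{\nu'}(t)|\leq L\|Q_\nu-Q_{\nu'}\|_{L_2}.
\end{equation}
For $u\in\R^d$, the symbols $Q_u$ and $C_u$ refer to the empirical law of its coordinates, and $J_u(t)=C_u(t)-d^{-1}\sum_i\ell^*(u_i)$. Then
$$\Lambda_N(u)=\E\min_{t\in T}\Big\{J_u(t)-\frac1N\sum_iu_i\inr{X_i,t}+R(t)\Big\}.$$
This expression makes sense for every $u\in\R^N$ and is invariant under permutations.

Call $v$ a {\it shrinking} of $u$ if each $v_i$ lies between $0$ and $u_i$. In that case $\ell^*(v_i)\leq\ell^*(u_i)$, because $\ell^*\geq0=\ell^*(0)$. Moreover, for convex $\Psi$ and independent, centred random vectors $S_i$,
\begin{equation}\label{eq:shrink}
\E\Psi\Big(\sum v_iS_i\Big)\leq\E\Psi\Big(\sum u_iS_i\Big),
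\end{equation}
since the expectation is convex in each coefficient and is smallest at $0$.

\begin{Lemma}\label{lem:trunc}
Let Assumption \ref{ass:basic} hold and let $\eps>0$. For every large enough $M$ there is a finite set $\cU\subset[-M,M]$ such that, for large $N$:
\begin{description}
\item{1.} $\sup_{u\in\cU^N}\Lambda_N(u)\geq\Lambda_N^*-\eps$.
\item{2.} If $V_N^M$ is defined using the loss $\ell_M(y)=\sup_{|u|\leq M}(uy-\ell^*(u))$, then $V_N^M\leq V_N$, $\E(V_N-V_N^M)\leq\eps$ and ${\rm Var}\,V_N^M\leq M^2L^2/N$.
\end{description}
\end{Lemma}

\proof
Let $M=5A$ with $A\geq1$. The subgradients of $\ell$ on $[-A,A]$ belong to $[-M,M]$.

1. Let $u'$ be the truncation of $u\in\R$ to $[-M,M]$. If $|y|\leq A$, truncation does not decrease $uy-\ell^*(u)$. For any $y$ it decreases it by at most $\ell(y)$, since $\ell^*(u)\geq\ell^*(u')+\ell^*(u-u')$. Rounding $u'$ towards zero to a multiple of $h$ costs at most $h|y|$.

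Apply both operations to each coordinate of $u\in\R^N$, with $y=q_i(t)$. We have $\ell(y)\IND_{\{|y|>A\}}\leq8(|y|-A/2)_+^2$. By Jensen's inequality and \eqref{eq:shrink}, $\Lambda_N$ decreases by at most $8\omega(A/2)+hL+o(1)$.

2. Replace $\ell$ by $\ell_M$ one sample at a time. Let $\Phi$ be the sum of $NR$ and the other losses, and let $e$ be the residual of a minimizer of $\Phi$ at the current sample. Adding either loss raises $\min\Phi$ by an amount between $0$ and the value of that loss at $e$.

If $|e|\leq A$, the two amounts coincide. Indeed, a point whose residual is outside $[-A,A]$ can be moved towards the minimizer of $\Phi$ until its residual enters that interval, without increasing the objective, and $\ell=\ell_M$ on $[-A,A]$. Hence $\E(V_N-V_N^M)\leq2\omega(A)+o(1)$. Finally, $\ell_M(e)\leq M|e|$, and the Efron--Stein inequality gives the variance bound.
\endproof

By Lemma \ref{lem:trunc}, $\E|V_N-\E V_N|\to0$, so it suffices to estimate $\E V_N$. Adding $\lambda\|t\|^2/2$ to $R$ changes $V_N$ and $\Lambda_N^*$ by at most $\lambda L^2/2$. For the rest of the section we may therefore assume that $R$ is $\lambda$-strongly convex for a fixed $\lambda>0$, and that $K\leq N$.

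Let $\Phi$ be a continuous, $\lambda N$-strongly convex function on $T$, with minimizer $t_\Phi$. Define $D=D_\Phi$ on $\R^n$ by
\begin{equation}\label{eq:D}
\min_{t\in T}\{\Phi(t)-\inr{z,t}\}=\Phi(t_\Phi)-\inr{z,t_\Phi}-D(z),
\end{equation}
and let $t_z$ attain this minimum. The function $D$ is convex, Lipschitz and $C^1$, and $D\geq0=D(0)$. Strong convexity around $t_z$ gives
\begin{equation}\label{eq:grad}
\nabla D(z)=t_z-t_\Phi,\qquad\|\nabla D(z)\|^2\leq\frac{2D(z)}{\lambda N}.
\end{equation}
All the error terms below are uniform in $\Phi$.

\subsection{The lower bound}

\begin{Lemma}\label{lem:one}
Fix a finite set $\cU\subset[-M,M]$ and $0<\eta<1/2$. Let $\nu$ be a law on $\cU$ with $\int\ell^*d\nu<\infty$, and let $U'\sim\nu$ be independent of $X$. Then
\begin{align*}
\E\min_t\{\Phi(t)+\ell(\xi_t)\}\geq{}&\E\min_t\Big\{\Phi(t)+C_\nu(t)-\int\ell^*d\nu-U'\inr{X,t}\Big\}\\
&-2\eta ML-o(1).
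\end{align*}
\end{Lemma}

\proof
Set $\bar D(v)=\E D(vX)$ and $\Delta=\int\bar D\,d\nu$. Choose $U\sim\nu$ with $\E U\xi_{t_\Phi}=C_\nu(t_\Phi)$. By the Poincar\'e inequality and \eqref{eq:grad}, ${\rm Var}\,D(vX)\leq2KM^2\bar D(v)/\lambda N$. Applying the Cauchy--Schwarz inequality on each event $\{U=v\}$,
\begin{equation}\label{eq:dec}
\E D(UX)\leq\Delta+\sum_{v\in\cU}\Big(\frac{2KM^2\nu(v)\bar D(v)}{\lambda N}\Big)^{1/2}\leq(1+\eta)\Delta+\frac{|\cU|KM^2}{2\eta\lambda N}.
\end{equation}
Let $s=1-2\eta$. Then $\ell(\xi_t)\geq sU\xi_t-\ell^*(U)$ and $D(sz)\leq sD(z)$. By \eqref{eq:D} and \eqref{eq:dec}, the left-hand side in the lemma is at least
$$\Phi(t_\Phi)+sC_\nu(t_\Phi)-\int\ell^*d\nu-(1-\eta)\Delta-o(1).$$

On the right-hand side, take $t=t_z$ for $z=U'X$. By \eqref{eq:grad},
$$C_\nu(t_z)\leq C_\nu(t_\Phi)+\eta D(z)+\frac{M^2}{2\eta\lambda N}.$$
Since $\E z=0$, the expected minimum is at most $\Phi(t_\Phi)+C_\nu(t_\Phi)-\int\ell^*d\nu-(1-\eta)\Delta+o(1)$. The claim follows because $|C_\nu|\leq ML$.
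\endproof

Fix $u\in\cU^N$ with $\Lambda_N(u)>-\infty$, and let $(U_1,\dots,U_N)$ be a uniformly random permutation of it, independent of the sample. Let $\nu_i$ be the empirical law of $U_i,\dots,U_N$. This is the conditional law of $U_i$ given $U_1,\dots,U_{i-1}$.

For $i=1,\dots,N$ in turn, replace the $i$-th loss in $NV_N$ by
$$C_{\nu_i}(t)-\int\ell^*d\nu_i-U_i\inr{X_i,t}.$$
Lemma \ref{lem:one} applies at each step, conditionally on $U_1,\dots,U_{i-1}$ and on the other samples.

At the end, $\sum U_iX_i$ is distributed as $\sum u_iX_i$. Also, $\E\nu_i=\nu_1$ and $\E|\nu_i(v)-\nu_1(v)|\leq(N-i+1)^{-1/2}$, so \eqref{eq:Ccont} gives $\E\sup_t|N^{-1}\sum_iC_{\nu_i}(t)-C_u(t)|=o(1)$. Hence $\E V_N\geq\Lambda_N(u)-2\eta ML-o(1)$, uniformly in $u$. By Lemma \ref{lem:trunc},
\begin{equation}\label{eq:lower}
\E V_N\geq\Lambda_N^*-o(1).
\end{equation}

\subsection{The upper bound}

By Lemma \ref{lem:trunc} we may assume that $\ell=\ell_M$, since passing to $\ell_M$ does not increase $\Lambda_N^*$. We first group the samples into blocks with few free multipliers, and then merge blocks in pairs until a bounded number remain. Both steps use the next lemma.

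Let $S_1,\dots,S_d$ be independent, each a sum of $m\leq N$ independent copies of $X$. For $u\in\R^d$, set
$$z_u=\sum_{a=1}^du_aS_a,\qquad\bar D(u)=\E D(z_u),\qquad\kappa=\frac K{Nm}+\frac1N.$$

\begin{Lemma}\label{lem:cell}
Let $A>0$, $0<h\leq1/2$ and $g\in[-M,M]^d$. Let $I_g$ be the set of all $u$ such that $g$ is a shrinking of $u$ and $\|u-g\|_\infty\leq h$. Then
$$Z_g=\sup_{u\in I_g}\Big(\min\{\bar D((1-h)g),Am\}-D(z_u)\Big)_+$$
satisfies $\E Z_g\leq Cmh^{-1/2}\kappa^{1/4}$, where $C$ depends only on $d,M,A$ and $\lambda$.
\end{Lemma}

\proof
By convexity, $D(z_u)\geq D(z_g)+\sum_a(u_a-g_a)\inr{S_a,\nabla D(z_g)}$. The gradient is monotone, so $g_a\inr{S_a,\nabla D(z_g)-\nabla D(z_g-g_aS_a)}\geq0$. Also, $g_a(u_a-g_a)\geq0$ on $I_g$. Therefore, for $u\in I_g$,
$$D(z_u)\geq D(z_g)-\Theta,\qquad\Theta=h\sum_a|\inr{S_a,\nabla D(z_g-g_aS_a)}|.$$
In each inner product the two vectors are independent. By \eqref{eq:grad} and \eqref{eq:shrink}, $\E\Theta^2\leq Cm\bar D(g)/N$.

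We claim that
\begin{equation}\label{eq:var}
{\rm Var}\,D(z_g)\leq\frac{CKm}N\bar D(g),\qquad{\rm Var}\,D((1-h)z_g)\leq\frac{Cm\kappa}h\bar D(g).
\end{equation}
The first bound follows from the Efron--Stein and Poincar\'e inequalities and \eqref{eq:grad}. For the second, write $z=(1-h)z_g$ as the sum of its $dm$ independent summands $z_j$. With $y=z-z_j$,
$$D(z)=D(y)+\inr{\nabla D(y),z_j}+D_y(z_j),$$
where $D_y$ is the function \eqref{eq:D} associated with $\Phi-\inr{y,\cdot}$. Use the covariance bound for the linear term, and the Poincar\'e inequality only for $D_y$. By Efron--Stein and \eqref{eq:grad},
$${\rm Var}\,D(z)\leq\frac{4M^2}{\lambda N}\sum_j\big(\E D(z-z_j)+K\,\E D_{z-z_j}(z_j)\big).$$
Here $\E D(z-z_j)\leq\bar D(g)$, and
$$\E D_{z-z_j}(z_j)=\E D(z)-\E D(z-z_j)\leq\E\inr{\nabla D(z),z_j}.$$
Convexity gives $\inr{\nabla D(z),z}\leq D(z_g)/h$, and \eqref{eq:var} follows.

If $\bar D(g)\leq m/\sqrt\kappa$, use $D(z_g)\geq D((1-h)z_g)$ and the second bound in \eqref{eq:var}. They give $\E Z_g\leq Cmh^{-1/2}\kappa^{1/4}$.

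Now let $\bar D(g)>m/\sqrt\kappa$. Since $Z_g\leq Am$, we may assume that $2A\sqrt\kappa\leq1$. Then $Z_g>0$ forces $|D(z_g)-\bar D(g)|+\Theta\geq\bar D(g)/2$. By the first bound in \eqref{eq:var}, this event has probability at most $CKm/(N\bar D(g))\leq C\sqrt\kappa$.
\endproof

For $u\in[-M,M]^d$, let $u^\circ$ be its rounding towards zero to $h\mathbb Z^d$, and put $\bar u=(1-h)u^\circ$. This map preserves the order of the coordinates, and
\begin{equation}\label{eq:Jbar}
J_u\leq J_{\bar u}+(M+1)Lh.
\end{equation}
Summing Lemma \ref{lem:cell} over the grid, we obtain a variable $Z\geq0$ such that, for all $u\in[-M,M]^d$,
\begin{equation}\label{eq:unif}
D(z_u)\geq\min\{\bar D(\bar u),Am\}-Z,\qquad\E Z\leq Cmh^{-d-1}\kappa^{1/4}.
\end{equation}

Fix an integer $k$, and let $\cK$ be the convex set of nondecreasing $u\in[-M,M]^k$ for which all the $\ell^*(u_a)$ are finite. On $\cK$, the function $J_u(t)$ is concave in $u$. A {\it block of order $m$} is the random convex function
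$$\Xi_m(t)=\sup_{u\in\cK}\{kmJ_u(t)-\inr{z_u,t}\},$$
built from $km$ independent copies of $X$. We compare blocks through the deterministic quantity
$$P_m(\Phi)=\Phi(t_\Phi)+\sup_{u\in\cK}\{kmJ_u(t_\Phi)-\bar D(u)\}.$$
The supremum here lies between $0$ and $kmML$.

\begin{Lemma}\label{lem:blocks}
There are $C,c>0$, depending only on $k,M,L$ and $\lambda$, such that for $m\leq N/4$:
\begin{description}
\item{1.} $\E\min(\Phi+\Xi_m)\geq P_m(\Phi)-Cm\sqrt{m/N}$.
\item{2.} If $\Xi_m'$ is an independent copy of $\Xi_m$, then
$$\E\min(\Phi+\Xi_m+\Xi_m')\leq P_{2m}(\Phi)+Cm\big(m^{-c}+\sqrt{m/N}\big).$$
\item{3.} For fixed $m$,
$$\E\min_t\Big\{\Phi(t)+\sum_{i=1}^{km}\ell(Y_i-\inr{X_i,t})\Big\}\leq P_m(\Phi)+8MLk^{3/4}m+o(1).$$
\end{description}
\end{Lemma}

\proof
Set $\eta=\sqrt{m/N}$ and $s=1-\eta$.

1. Fix $u\in\cK$ and use $su$ in the definition of $\Xi_m$. We have $J_{su}(t)\geq sJ_u(t_\Phi)-M\|t-t_\Phi\|$, and
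$$\Phi(t)-\Phi(t_\Phi)\geq s(\Phi(t)-\Phi(t_\Phi))+\eta\lambda N\|t-t_\Phi\|^2/2.$$
Thus
$$\E\min(\Phi+\Xi_m)\geq\Phi(t_\Phi)+s\big(kmJ_u(t_\Phi)-\bar D(u)\big)-\frac{(kmM)^2}{2\eta\lambda N},$$
and it remains to take the supremum over $u$.

2. By the minimax theorem, the supremum over $(u,u')\in\cK^2$ may be taken outside the minimum over $t$. Evaluate at $t_z$ for $z=z_{(u,u')}$, where now $d=2k$. By \eqref{eq:grad}, $2kmM\|t_z-t_\Phi\|\leq\eta D(z)+Cm\eta$. Also, $\E\sup_{u,u'}|\inr{z,t_\Phi}|\leq C\sqrt m$. Up to these errors, the expected minimum is at most
$$\Phi(t_\Phi)+\E\sup_{u,u'}\big\{km(J_u+J_{u'})(t_\Phi)-sD(z_{(u,u')})\big\}.$$

Apply \eqref{eq:Jbar} and \eqref{eq:unif} with $A=4kML$, $c=1/(8k+8)$ and $h=m^{-c}/2$. Since $\kappa\leq2/m$, the expected supremum is at most
$$\sup_{v,v'\in\cK}\big\{km(J_v+J_{v'})(t_\Phi)-s\min\{\bar D(v,v'),Am\}\big\}+Cm^{1-c}.$$
If $\bar D(v,v')\geq Am$, the expression in braces is nonpositive. Otherwise it is at most
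$$km(J_v+J_{v'})(t_\Phi)-\bar D(v,v')+\eta Am.$$
This function is concave and symmetric in $(v,v')$, so its supremum may be taken over $v=v'$. There it equals $P_{2m}(\Phi)-\Phi(t_\Phi)+\eta Am$.

3. Let $d=km$ and $e_i=Y_i-\inr{X_i,t_\Phi}$. By the minimax theorem and \eqref{eq:D}, the minimum equals
$$\Phi(t_\Phi)+\sup_{u\in[-M,M]^d}\Big\{\sum_i(u_ie_i-\ell^*(u_i))-D\Big(\sum_iu_iX_i\Big)\Big\}.$$
If $\hat Q$ is the empirical quantile function of the $e_i$, then $\sum u_ie_i\leq dC_u(t_\Phi)+dM\|\hat Q-Q_{t_\Phi}\|_{L_1}$. Expressing this norm through distribution functions,
$$\E\|\hat Q-Q_{t_\Phi}\|_{L_1}\leq\int_\R\min\{d^{-1/2},2L^2/x^2\}\,dx\leq6Lk^{-1/4}.$$

Use \eqref{eq:Jbar} and \eqref{eq:unif} for sums of a single vector, so that $\kappa=(K+1)/N\to0$. Take $A=dML$ and let $h\to0$ slowly. The expected supremum is then at most
$$\sup_u\Big\{dJ_u(t_\Phi)-\E D\Big(\sum_iu_iX_i\Big)\Big\}+6MLdk^{-1/4}+o(1).$$
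Here $u$ may be taken to be nondecreasing. Cut it into $k$ consecutive groups of length $m$. In each group, replace all the entries by the point of their convex hull that is closest to $0$. This is a shrinking, and it changes $Q_u$ by at most $2M/\sqrt k$ in $L_2$. Now apply \eqref{eq:Ccont} and \eqref{eq:shrink}.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Fix integers $k,m_0$ and $0<\delta\leq1/4$. Let $m$ be the largest number of the form $2^jm_0$ with $km\leq\delta N$, and put $p=\lfloor N/km\rfloor\leq2/\delta$. Discarding all but $pkm$ of the losses lowers $\E NV_N$ by at most $\delta NML$.

Replace the remaining losses, $km_0$ at a time, by independent blocks of order $m_0$. Then replace pairs of blocks by single blocks of twice the order, until $p$ blocks of order $m$ remain. At each step, Lemma \ref{lem:blocks} applies conditionally on all the other terms. The errors at successive orders are dominated by two geometric series, and thus
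\begin{equation}\label{eq:merged}
\E V_N\leq\frac1N\E\min\Big(NR+\sum_{i=1}^p\Xi_m^i\Big)+8MLk^{-1/4}+C(m_0^{-c}+\sqrt\delta)+o(1),
\end{equation}
where $C$ and $c$ do not depend on $m_0$ or $\delta$.

For $u=(u^1,\dots,u^p)\in\cK^p$, let $[u]\in\R^N$ list each coordinate of $u$ exactly $m$ times, followed by zeros. The concavity of $C_\nu$ in $\nu$ gives $km\sum_iJ_{u^i}\leq NJ_{[u]}$. By the minimax theorem, the minimum in \eqref{eq:merged} is at most
$$\sup_{u\in\cK^p}\min_t\{N(R+J_{[u]})(t)-\inr{z_u,t}\}.$$

Fix $h$. For each grid point $g=u^\circ$, put $v=[(1-h)g]$ and $\Phi_g=N(R+J_v)$. Apply Lemma \ref{lem:cell} to $\Phi_g$, with $d=pk$ and $A=2kML/\delta$, so that $Am\geq NML$. If $u^\circ=g$, the inner minimum is at most
$$\min\Phi_g-\min\{\bar D((1-h)g),Am\}+(M+1)LhN+|\inr{z_u,t_{\Phi_g}}|+Z_g.$$
Now $\min\Phi_g-\bar D((1-h)g)=N\Lambda_N(v)$, while $\min\Phi_g-Am\leq N\min R=N\Lambda_N(0)$. The number of grid points is bounded. For each of them, $\E Z_g=o(N)$ and $\E\sup_u|\inr{z_u,t_{\Phi_g}}|=O(\sqrt N)$.

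Hence the first term on the right of \eqref{eq:merged} is at most $\Lambda_N^*+(M+1)Lh+o(1)$. Choosing first $k$, and then $m_0,\delta$ and $h$, gives $\E V_N\leq\Lambda_N^*+o(1)$. Together with \eqref{eq:lower}, this completes the proof.
\endproof

\section{Additional proofs}

\subsection{Proof of Theorem \ref{thm:iid}}

1. Choose $\delta_N\to0$ so slowly that $b=\delta_N\sqrt N\to\infty$ and $v=\E\zeta^2\IND_{\{|\zeta|>b\}}$ satisfies $nv\leq\delta_N^4N$. Let $X'$ be obtained from $X$ by setting to zero the coordinates of modulus larger than $b$, and then subtracting the mean $\mu$. Then
$$Pr(X'\neq X-\mu)\leq nv/b^2\leq\delta_N^2,\qquad\|\mu\|^2\leq nv^2/b^2\leq\delta_N^2,$$
and $\E\inr{X-X',t}^2\leq v\|t\|^2$. Theorem \ref{thm:main} applies to $(X',Y)$, with $K=4b^2$.

By Lemma \ref{lem:trunc}, it suffices to compare the two problems for the loss $\ell_M$ and for $u\in[-M,M]^N$. Exchanging one sample changes $NV_N^M$ by at most $ML\|\mu\|$ when $X'=X-\mu$. In any case, the change is at most $M(|e|+|e'|)$, where $e,e'$ are the two residuals of a minimizer computed without that sample. So the values of $\E V_N^M$ differ by $O(\delta_N)$. The values of $\Lambda_N(u)$ differ by at most $ML(\sqrt v+\sqrt{nv/N})=o(1)$.

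2. In the proof of \eqref{eq:lower}, the Poincar\'e inequality was used only for \eqref{eq:dec}. Fix a large constant $b$, and let ${\cal G}$ be the $\sigma$-field generated by the positions and values of the coordinates of $X$ of modulus larger than $b$. Conditionally on ${\cal G}$, the vector $X$ satisfies a convex Poincar\'e inequality with constant $4b^2$.

Replace those coordinates by fresh copies of $\zeta$ conditioned on $\{|\zeta|\leq b\}$, and centre the result. This gives a vector $\tilde X$ that is independent of ${\cal G}$ and satisfies $\|\inr{X-\tilde X,t}\|_{L_2}\leq\delta_b\|t\|$, where $\delta_b\to0$ as $b\to\infty$.

In Lemma \ref{lem:one}, couple $U$ optimally with $W-\inr{\tilde X,t_\Phi-t_0}$ instead. Then $\E U\xi_{t_\Phi}\geq C_\nu(t_\Phi)-4ML\delta_b$, and $U$ is independent of ${\cal G}$. Hence \eqref{eq:dec} holds conditionally on ${\cal G}$, and therefore also after averaging. The rest of the proof of \eqref{eq:lower} is unchanged, and Lemma \ref{lem:trunc} completes the argument.
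\endproof

\subsection{Proof of Theorem \ref{thm:gauss}}

We need a central limit theorem in the convex order. It is proved by martingale embeddings, following ideas from \cite{EL,EMZ}.

\begin{Lemma}\label{lem:clt}
Let Assumption \ref{ass:cases} hold and fix $M,L,\eta>0$. For $u\in[-M,M]^N$, set $\rho=\|u\|/\sqrt N$ and $Z=N^{-1/2}\sum u_iX_i$. Uniformly over such $u$ and over convex, $(L/\sqrt N)$-Lipschitz functions $\Psi$,
$$\E\Psi((\rho-3\eta)_+G)-o(1)\leq\E\Psi(Z)\leq\E\Psi((\rho+3\eta)G)+o(1).$$
\end{Lemma}

\proof
Put $a^2=\rho^2+\eta^2$ and $c=\sqrt2\eta$. We will construct a decomposition
\begin{equation}\label{eq:couple}
Z=aG+Z'+Z'',\qquad\E\|Z''\|=o(\sqrt N),
\end{equation}
in which the law of $Z'$ is a mixture of centred gaussian laws with covariances at most $c^2I$.

This suffices. Indeed, $\E\Psi(\pm sZ'/c)\leq\E\Psi(sG)$ for every $s\geq0$. The vector $Z-Z''$ is a convex combination of $(a+c)G$ and $(a+c)Z'/c$, which gives the upper bound. If $s=a-c>0$, then
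$$sG=\frac sa(Z-Z'')+\frac ca\Big(-\frac{sZ'}c\Big),$$
and thus $\E\Psi(sG)\leq\E\Psi(Z-Z'')$. If $a\leq c$, the lower bound is Jensen's inequality.

{\it Cases (a) and (b).} Skorokhod's embedding \cite[Appendix I]{HH} realizes $\zeta$ as a Brownian motion $B$ stopped at a time $\tau$, with $\E\tau=1$ and $\E\tau^r<\infty$ for $r=p/2$. If $|\zeta|\leq b$, then $\tau$ is at most the exit time from $[-b,b]$, and so it has an exponential moment.

Embedding the summands one after another, a coordinate of $Z$ equals $B_\theta$, where $\theta=N^{-1}\sum u_i^2\tau_i$ for independent copies $\tau_i$ of $\tau$. Use independent Brownian motions for different coordinates, and let the corresponding coordinate of $aG$ be $B_{a^2}$. Assign $B_\theta-B_{a^2}$ to $Z'$ if $|\theta-\rho^2|\leq\eta^2$, and to $Z''$ otherwise. By the strong Markov property, $Z'$ is of the required form, and
$$\E\|Z''\|^2\leq4n\,\E(|\theta-\rho^2|-\eta^2/2)_+.$$
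In case (b), Bernstein's inequality shows that the last expectation is exponentially small in $N$.

In case (a), we have to show that it is $o(N^{1-r})$. Fix $\delta>0$, split each $\tau_i$ at the level $\delta N$, and centre both parts. The large parts contribute at most $2M^2\E\tau\IND_{\{\tau>\delta N\}}=o(N^{1-r})$. The small parts form a sum $S$ of independent centred variables bounded by $H=M^2\delta$, whose variance $v$ is at most $M^4N^{-1}\E\tau^2\IND_{\{\tau\leq\delta N\}}$.

If $r=1$, then $v=o(1)$, which suffices. If $r>1$, then $v=O(N^{1-\min\{r,2\}})$. Bennett's inequality, $Pr(|S|>x)\leq2(ev/Hx)^{x/H}$, then gives $\E(|S|-\eta^2/2)_+=o(N^{1-r})$ for a small enough $\delta$.

{\it Case (c).} Stochastic localization \cite{Eld} represents $X$ in law as $\int_0^\infty A_s\,dB_s$, where the $A_s$ are positive semi-definite matrices and $\|A_s\|_{op}\leq1/s$. Moreover \cite{KL}, for an absolute constant $C$,
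$$Pr\Big(\sup_{s\leq1/x}\|A_s\|_{op}\geq2\Big)\leq e^{-x/C}\quad\mbox{whenever }x\geq C\log^2(2n).$$
Hence $H=\int_0^\infty A_s^2ds$ satisfies $\E H=I$, and $Pr(\|H\|_{op}>x+4/x)\leq e^{-x/C}$ in the same range.

It follows that $Z$ is the terminal value of a continuous martingale with quadratic variation $\Sigma=N^{-1}\sum u_i^2H_i$. Truncate the $H_i$ at norm $C'\log^2(nN)$, which changes their means by $o(1)$, and apply the matrix Bernstein inequality \cite{Tro}. For ${\cal E}=\{\|\Sigma-\rho^2I\|_{op}<\eta^2\}$ and large $N$, this gives
$$Pr({\cal E}^c)\leq(nN)^{-2}+2n\exp\big(-c'N/\log^2(nN)\big)=o(1/n).$$

Stop the martingale when the norm of its quadratic variation reaches $a^2$. Call the stopped value $Z_0$ and the stopped variation $\Sigma_0$. For an independent standard gaussian vector $G'$, set
$$aG=Z_0+(a^2I-\Sigma_0)^{1/2}G'.$$
Then $G$ is standard gaussian, because $\E\exp(i\inr{y,Z_0}+\inr{\Sigma_0y,y}/2)=1$ for every $y$. On ${\cal E}$ no stopping occurs. Therefore $Z'=(Z-aG)\IND_{\cal E}$ and $Z''=(Z-aG)\IND_{{\cal E}^c}$ satisfy \eqref{eq:couple}.
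\endproof

\begin{Lemma}\label{lem:choice}
Let Assumptions \ref{ass:cases} and \ref{ass:basic} hold with $\ell(y)=y^2/2$, and fix $\rho_0,\eps>0$. For large $N$ and every $\rho\in[\rho_0,2L]$, there are $u\in\R^N$, $t_1\in T$ and $a\geq\rho_0/(L+1)$ such that
$$\Lambda_N(u)\geq F(\rho)-\eps\qquad\mbox{and}\qquad\|Q_u-aQ_{t_1}\|_{L_2}\leq\eps.$$
\end{Lemma}

\proof
Fix small $\lambda,\eta>0$ and put $f(t)=\rho(\|\xi_t\|_{L_2}^2+\lambda^2)^{1/2}$. Let $t_G$ minimize
$$f(t)-\rho\inr{G,t}/\sqrt N+R(t)+\lambda\|t\|^2/2$$
in $T$. Set $a_G=\rho^2/f(t_G)$ and $Q^G=a_GQ_{t_G}$. By strong convexity, $G\mapsto Q^G\in L_2[0,1]$ is $O(N^{-1/2})$-Lipschitz.

The functions $Q^G$ are monotone and their squares are uniformly integrable. So for large $N$ they are covered by a bounded number of balls of radius $\eta$. One of these balls has probability bounded away from zero. By gaussian concentration, some value $aQ_{t_1}$ of $Q^G$ satisfies $\E\|Q^G-aQ_{t_1}\|_{L_2}\leq3\eta$.

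Truncate $aQ_{t_1}$ at a large constant level, average it over the intervals $((i-1)/N,i/N]$, and multiply by $1-\eta$. This gives a bounded vector $u$ with $\|Q_u-aQ_{t_1}\|_{L_2}\leq(2L+2)\eta$ and $\|u\|/\sqrt N\leq(1-\eta)\rho$. By Lemma \ref{lem:clt} and \eqref{eq:shrink},
$$\Lambda_N(u)\geq\E\min_t\{C_u(t)-\rho^2/2-\rho\inr{G,t}/\sqrt N+R(t)\}-o(1).$$

For fixed $G$, we have $C_u(t)\geq a_G\E\xi_{t_G}\xi_t-L\|Q_u-Q^G\|_{L_2}$. The affine function $a_G(\E\xi_{t_G}\xi_t+\lambda^2)$ is the tangent to $f$ at $t_G$, and replacing $f$ by this tangent does not change the minimum that defines $t_G$. Since $a_G\lambda^2\leq\rho\lambda$, we obtain $\Lambda_N(u)\geq F(\rho)-C(L)(\lambda+\eta)-o(1)$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:gauss}.}
We have $\E|V_N-\Lambda_N^*|\to0$, by Theorem \ref{thm:iid} in case (a) and by Theorem \ref{thm:main} in cases (b) and (c).

Let $u\in[-M,M]^N$, $\rho=\|u\|/\sqrt N$ and $\rho'=(\rho-3\eta)_+$. Then $J_u(t)\leq\rho'\|\xi_t\|_{L_2}-\rho'^2/2+3\eta L$, and Lemma \ref{lem:clt} gives $\Lambda_N(u)\leq F(\rho')+3\eta L+o(1)$. By Lemma \ref{lem:trunc}, $\Lambda_N^*\leq\sup F+o(1)$.

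In the other direction, $F(\rho)\leq\Lambda_N(0)+\rho L-\rho^2/2$. This handles $\rho<\rho_0$ and $\rho>2L$, and Lemma \ref{lem:choice} handles the rest.
\endproof

\subsection{Proof of Theorem \ref{thm:error}}

Translate so that $t^*=0$, fix $r_0>\limsup r_N+2$, and replace $T$ by $T\cap r_0B_2^n$. If every minimizer in the smaller set has norm less than $r_0$, then by convexity the two sets have the same minimizers. Let $V(\gamma)$ be the value of $V_N$ for $\ell(y)=y^2/2$ and $R(t)=\gamma\|t\|^2$. For $\gamma>0$, let $\hat t_\gamma$ be its minimizer.

\subsubsection*{The penalized minimizer}

The function $w$ is concave, so $\psi$ is strongly convex on $[0,r_0]$. Rounding $\|t\|$ up to a finite grid and using gaussian concentration,
$$F(\rho)=\min_{0\leq r\leq r_0}\{\rho\psi(r)-\rho^2/2+\gamma r^2\}+o(1),$$
uniformly for bounded $\rho$. By Theorem \ref{thm:gauss} and the minimax theorem, up to an error that tends to zero in $L_1$,
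$$V(\gamma)=\min_{0\leq r\leq r_0}\{\psi(r)^2/2+\gamma r^2\}=\psi(r_N)^2/2+\gamma r_N^2+O(\gamma^2).$$
Since $V(2\gamma)-V(\gamma)\leq\gamma\|\hat t_\gamma\|^2\leq V(\gamma)-V(0)$, we have, with probability tending to $1$,
\begin{equation}\label{eq:ridge}
\big|\|\hat t_\gamma\|^2-r_N^2\big|\leq C\gamma.
\end{equation}

The empirical risk need not be strongly convex, so it remains to show that every unpenalized minimizer is close to $\hat t_\gamma$. To do so, add one more sample $(X,W)$. Let $y_0$ and $y_\gamma$ be the residuals at that sample of the unpenalized and the penalized fits to all $N+1$ points, with the penalty $N\gamma\|t\|^2$ unchanged. Fitted values are unique, so both are well defined.

\subsubsection*{Residuals are rarely small}

For $0<\delta\leq1$, consider the convex loss $\ell_\delta$ and its conjugate,
$$\ell_\delta(y)=\frac{y^2+\delta^2-(\delta-|y|)_+^2}2,\qquad\ell_\delta^*(u)=\frac{u^2-\delta^2+(\delta^2-u^2)_+}2.$$
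Take $u$ from Lemma \ref{lem:choice}, for $N+1$ samples, $R=0$ and $\rho=\psi(r_N)$. Then $\Lambda_{N+1}(u)\geq\E V_{N+1}-\eps-o(1)$.

The expected minimal empirical $\ell_\delta$-risk is at least $\Lambda_{N+1}(u)$ computed for $\ell_\delta$, up to $o(1)$, by Theorem \ref{thm:main} or Theorem \ref{thm:iid}. It is at most the expected $\ell_\delta$-risk of the least squares fit. Comparing the two and using exchangeability,
$$\E(\delta-|y_0|)_+^2\leq\int_0^1(\delta^2-Q_u^2)_++2\eps+o(1).$$
The function $Q_u$ is $\eps$-close to $aQ_{t_1}$, where $\xi_{t_1}=W-\inr{X,t_1}$ and $a$ is bounded below. As $\eps$ is arbitrary,
\begin{equation}\label{eq:small}
\limsup_NPr(|y_0|\leq\delta/2)\leq4\sup_xPr(|W-x|\leq C\delta).
\end{equation}
The right-hand side tends to zero with $\delta$, because $W$ has no atoms.

The excess empirical risk of the penalized fit is at most $\gamma r_0^2$. By convexity of $T$, it dominates half the mean squared difference between the two vectors of residuals. Thus $\E(y_0-y_\gamma)^2\leq2\gamma r_0^2$, and together with \eqref{eq:small},
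\begin{equation}\label{eq:signs}
\lim_{\gamma\to0}\limsup_NPr(y_0y_\gamma\leq0)=0.
\end{equation}

\subsubsection*{The small-ball argument}

Let $\Phi$ be convex, let $t$ minimize $\Phi$, and let $t'$ minimize $\Phi+(W-\inr{X,\cdot})^2/2$. Put $e=W-\inr{X,t}$ and $y=W-\inr{X,t'}$. The optimality of $t'$ gives
$$0\geq\Phi(t)-\Phi(t')\geq y(y-e),$$
so if $y\neq0$, then $e$ has the sign of $y$. Consequently, for any empirical minimizer $\hat t$ of the first $N$ samples, $y_0y_\gamma\leq0$ whenever $W$ lies between $\inr{X,\hat t}$ and $\inr{X,\hat t_\gamma}$.

Fix the first $N$ samples, and suppose that some $\hat t$ satisfies $\|\hat t-\hat t_\gamma\|\geq\eps$. By the small-ball condition and Chebyshev's inequality, with probability at least $Q/2$ we have $|\inr{X,\hat t-\hat t_\gamma}|\geq2\tau\eps$ and $|\inr{X,\hat t_\gamma}|\leq r_0\sqrt{2/Q}$. The variable $W$ is independent of $X$ and has full support. It therefore falls between the two predictions with probability at least $c(\eps)>0$, uniformly in $N$ and $\gamma$. Thus
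$$Pr\big(\|\hat t-\hat t_\gamma\|\geq\eps\mbox{ for some minimizer }\hat t\,\big)\leq\frac{Pr(y_0y_\gamma\leq0)}{c(\eps)}.$$
The theorem follows from \eqref{eq:signs} and \eqref{eq:ridge}.
\endproof

\subsection{Proof of Corollary \ref{cor:cone}}

Let $\Pi$ be the metric projection onto $\cC$. Then $\|\Pi G\|=\sup_{t\in\cC\cap B_2^n}\inr{G,t}$ has mean $w$ and variance at most $1$.

1. Let $\Gamma_1$ consist of the first $N_1=\lceil(1-\eps)N\rceil$ rows. Fix $\delta>0$ and set
$$H=\{t\in\cC\cap B_2^n:\|\Gamma_1t\|\leq\delta\sqrt{N_1}\}.$$
Apply Theorem \ref{thm:gauss} to those rows, with $Y=0$, $T=\cC\cap B_2^n$ and $R(t)=-\delta\sqrt\eps\inr{G',t}/\sqrt{N_1}$, where $G'$ is an independent standard gaussian vector. Averaging over $G'$,
$$\E_{G'}F(\delta)=-\delta^2/2-\delta\,\E\big(\sqrt{1+\eps}\,\|\Pi G\|/\sqrt{N_1}-1\big)_+=-\delta^2/2-o(1).$$
On the other hand, $V_{N_1}\leq\delta^2/2+\min_HR$. The convergence in Theorem \ref{thm:gauss} is uniform in $R$. Hence, with probability $1-o(1)$, the gaussian width of $H$ is at most $2\delta\sqrt{N/\eps}$.

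Condition on such a $\Gamma_1$, and put $N_2=N-N_1$. By Lemma \ref{lem:clt}, if $\delta$ is a small enough constant,
$$\E\sup_{t\in H}\Big|\frac1{N_2}\sum_{i>N_1}\eps_i\inr{X_i,t}\Big|\leq\frac{\tau Q}{16}.$$
Under this condition, \cite[Theorem 5.4]{Men} shows that with probability at least $1-2\exp(-N_2Q^2/2)$, every unit vector $t\in H$ satisfies $|\inr{X_i,t}|\geq\tau$ for at least $N_2Q/4$ indices $i>N_1$. Unit vectors of $\cC$ outside $H$ satisfy $\|\Gamma t\|\geq\delta\sqrt{N_1}$ by definition.

2. Fix a unit vector $e\in\cC$. Set $r=4/\eps$, $Y=0$, $R=0$ and
$$T=\{t\in\cC:\|t\|\leq2+r,\ \inr{t,e}\geq1\}.$$
With probability $1-o(1)$, $\|\Pi G\|\geq(1+\eps/2)\sqrt N$. Since $\inr{\Pi G,e}\geq\inr{G,e}$, the vector $t=2e+r\Pi G/\|\Pi G\|$ belongs to $T$ with probability $1-o(1)$, and it satisfies
$$\|t\|-\inr{G,t}/\sqrt N\leq2|\inr{G,e}|/\sqrt N.$$
Using $t=e$ on the complementary event, we obtain $\sup F\to0$. By Theorem \ref{thm:gauss}, $\min_{t\in T}\|\Gamma t\|^2/N\to0$ in probability, and all the elements of $T$ have norm at least $1$.
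\endproof

\section{Concluding Remarks}

Our estimates have an additive error of $o(1)$, and the proofs give no useful rate. They are informative in the critical regime, where the complexity of the class is of the order of the sample size. Far above that sample size, Theorem \ref{thm:Men} gives a rate, whereas Theorem \ref{thm:error} only gives consistency.

The condition on the distribution function of $W$ is used only to pass from the penalized minimizer to every empirical minimizer. It is not needed in Theorems \ref{thm:main}, \ref{thm:iid} and \ref{thm:gauss}. The exponent $1/3$ in the log-concave case comes from Lemma \ref{lem:clt}, and we do not claim that it is sharp. Theorem \ref{thm:main} itself covers all isotropic log-concave designs with $\log n=o(N)$.

Finally, when a constant proportion of the rows contain entries of size $\sqrt N$, we have only the inequality in Part 2 of Theorem \ref{thm:iid}. An exact formula in that regime would presumably need multipliers that depend on the large entries, and finding one remains open.

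\end{document}
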